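# Weakly-Private Linear Computation for Coded Databases over Large Fields: One Rank per Leaked Symbol

Claude

*Autonomous unpublished manuscript*

**Abstract**—In private linear computation (PLC), a user downloads a linear combination of messages from $n$ noncolluding coded databases while hiding its coefficients. For MDS-PIR capacity-achieving $[n,k]$ storage codes, a class that contains all MDS codes, the capacity is known to be $(1-k/n)/(1-(k/n)^r)$, where $r$ is the rank of the candidate combinations. We ask how far this can be improved by tolerating leakage, when all combinations in a space of rank $r$ are equally likely and the field size $q$ tends to infinity. Leaking $o(\log q)$ bits gains nothing. A maximal leakage of $\lambda$ field symbols, for an integer $\lambda\le r-1$, yields the same formula with $r-\lambda$ in place of $r$. Under mutual information leakage, we determine the entire trade-off for $r=2$, for replicated storage, and for MDS codes with $k/n\le 1/3$. The converses hold for nonlinear protocols and any message length. They rest on an entropy form of the finite field Kakeya theorem.

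## I. Introduction

Private information retrieval (PIR) [1] lets a user fetch a message without telling any database which one. Its capacity is known for replicated storage [2] and for maximum distance separable (MDS) coded storage [3]. Private linear computation (PLC) [4], [5] replaces the message by one of $\mu$ candidate linear combinations. Obead, Lin, Rosnes, and Kliewer [6], [7] found the PLC capacity for the MDS-PIR capacity-achieving codes of [8]. It depends on the candidates only through their rank $r$, and it equals the PIR capacity for $r$ messages.

Since this rate is optimal, improving it requires giving something up. In weakly-private, or leaky, PIR [9]–[12], the databases may learn a bounded amount about the demand in exchange for a higher rate. MDS-coded storage is treated in [13], and converses for a restricted class of protocols are given in [14]. The exact trade-off is known for a single database [15]. For PIR with $r$ messages, a leakage of $\log_2 r$ bits already gives rate one. We are not aware of a published converse for the corresponding PLC problem.

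In this work, we show that the PLC formula is far more rigid. We take all combinations in a space of rank $r$ over $\mathbb F_q$ as equally likely candidates, fix $n$, $k$, and $r$, and let $q\to\infty$. For every MDS-PIR capacity-achieving code, a leakage of $o(\log q)$ bits does not increase the capacity, and each full $q$-ary symbol of maximal leakage lowers the rank in the formula by exactly one. For fractional maximal leakage we give bounds, and the converse is attained on an interval for certain codes and fields. For mutual information leakage we obtain the full trade-off when $r=2$, when $k=1$, and for MDS codes of rate at most $1/3$.

The converse in [6] exchanges one demand for another in the entropy of an answer, which is no longer valid under leakage. Instead, we fix a query and bound the number of demands about which its answer can be unusually informative. For linear answers this amounts to counting the roots of a determinant. For arbitrary answers it is a Kakeya problem, and we use the polynomial method of Dvir [16] and of Dvir, Kopparty, Saraf, and Sudan [17]. Green and Ruzsa [18] derived an entropy inequality from the finite field Kakeya theorem. We need a version with an arbitrary set of slopes and an additional conditional entropy term. Terms of this kind were introduced for sum-difference inequalities in characteristic zero by Pohoata and Zakharov [19].

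## II. Definitions and Problem Statement

### A. Notation

Logarithms and entropies are in base $q$, except for $\ln$. We write $[a:b]=\{a,\ldots,b\}$ and $x^+=\max\{x,0\}$. For $1\le k<n$, let
$$
\gamma=\frac kn,\qquad \Phi(m)=\frac{1-\gamma^m}{1-\gamma}\quad(m=0,1,2,\ldots),\qquad \varepsilon=\frac{3\ln\ln q}{\ln q}.
$$
We extend $\Phi$ linearly between consecutive integers, so that it is concave. The constants in $O(\varepsilon)$ depend only on $n$ and $r$. Bounds involving $\varepsilon$ are asserted for all sufficiently large $q$, where the threshold in Theorem 2 may also depend on $\lambda$. The code and the message length may vary with $q$.

### B. System Model

There are $f$ independent messages, each a uniform $\beta\times k$ matrix over $\mathbb F_q$, and $L=\beta k$. Every row is encoded by an $[n,k]$ linear code $\mathscr C$. Database $j$ stores coordinate $j$ of all the codewords.

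The candidate coefficient vectors span a space of dimension $r\ge2$, which we identify with $\mathbb F_q^r$. For $u\in\mathbb F_q^r$, let $W^u$ be the corresponding combination of messages, and let $C_j^u\in\mathbb F_q^\beta$ be its coded symbols at database $j$. For a subspace $\mathcal U$, the symbols $W^{\mathcal U}$ and $C_j^{\mathcal U}$ collect these variables over $u\in\mathcal U$.

The demand is uniform over all
$$
\mu=\frac{q^r-1}{q-1}
$$
one-dimensional subspaces, which we call *lines*. We write $v$ both for the demanded line and for a vector spanning it.

### C. Weakly-Private Linear Computation

The user sends finite-valued queries $Q_1,\ldots,Q_n$, where $(v,Q_1,\ldots,Q_n)$ is independent of the messages. The answer $A_j$ is an arbitrary function of $Q_j$ and the contents of database $j$. The demand, queries, and answers must determine $W^v$. The rate is $L/D$, where
$$
D=\sum_{j=1}^nH(A_j\mid Q_j).
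$$
This is a lower bound on the expected number of downloaded symbols. Our schemes attain their stated rates under either measure.

**Definition 1.** The mutual information leakage and the maximal leakage [20] of a protocol are, respectively,
$$
\frac1n\sum_{j=1}^n I(v;Q_j)
\qquad\text{and}\qquad
\max_j\ \log\sum_y\max_v\Pr[Q_j=y\mid v].
$$
The capacities $\mathsf C_{\rm MI}(\lambda)$ and $\mathsf C_{\rm MaxL}(\lambda)$ are the suprema of the rate over all $\beta$ and all protocols whose respective leakage is at most $\lambda$.

Thus $\lambda$ corresponds to $\lambda\log_2q$ bits. Mutual information leakage never exceeds maximal leakage.

### D. MDS-PIR Capacity-Achieving Codes

An *information set* is a set of $k$ coordinates that determines the codeword.

**Definition 2** ([8]). The code $\mathscr C$ is *MDS-PIR capacity-achieving* if it has a list of $\nu$ information sets, with repetitions allowed, in which every coordinate occurs exactly $\gamma\nu$ times.

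All storage codes below belong to this class.

**Theorem 1** ([6, Thm. 2], [7]). For such a code and any set of candidate combinations of rank $m$, the capacity with zero leakage is $1/\Phi(m)$, and a protocol attains it.

## III. Capacity under Leakage

The first result describes how the rank in Theorem 1 responds to maximal leakage.

**Theorem 2.** Let $\mathscr C$ be MDS-PIR capacity-achieving.

(a) For every integer $\lambda\in[0:r-1]$,
$$
\mathsf C_{\rm MaxL}(\lambda)=\frac{1-k/n}{1-(k/n)^{r-\lambda}}+O(\varepsilon).
$$

(b) Let $\lambda\in(0,r-1)$ be a noninteger. Write $r-\lambda=m+\theta$ with $m$ an integer and $0<\theta<1$, and let $\vartheta=\max\{\theta,1/2\}$. Then
$$
\Phi(m)+\frac{\vartheta\gamma^m}{1-\gamma+\gamma\vartheta}-O(\varepsilon)
\le\frac1{\mathsf C_{\rm MaxL}(\lambda)}
\le\Phi(m+1)+O(\varepsilon).
$$

(c) Suppose that $\mathscr C$ has a generator matrix over $\mathbb F_{q_0}$, that a list of $\nu$ information sets covers every coordinate exactly twice, and that $q=q_0^{\nu-1}$. For $r-1-\frac1{\nu-1}\le\lambda<r-1$, the left inequality in (b) is tight:
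$$
\mathsf C_{\rm MaxL}(\lambda)=1-\frac{k}{2n}+O(\varepsilon).
$$

By (a) and (b), the large-field capacity jumps at each positive integer $\lambda\le r-1$. Part (c) applies, for example, to every repetition code, with $\nu=2n$.

**Theorem 3.** Let $\mathscr C$ be MDS-PIR capacity-achieving.

(a) For every $\lambda\ge0$,
$$
\frac1{\mathsf C_{\rm MI}(\lambda)}\ge\Phi(r)-\lambda-O(\varepsilon).
$$

(b) Suppose that $r=2$, or that $k=1$, or that $\mathscr C$ is MDS with $k/n\le1/3$. For $0\le\lambda\le\gamma(r-1)$,
$$
\frac1{\mathsf C_{\rm MI}(\lambda)}
=\Phi(r)-\frac{\Phi(r)-1}{\gamma(r-1)}\,\lambda+O(\varepsilon).
$$

The error terms in Theorem 3 are uniform in $\lambda$. Hence, under either measure, a leakage of $o(\log q)$ bits leaves the capacity at $1/\Phi(r)+o(1)$.

Section IV gives the schemes, and Section V proves the converses.

## IV. Achievable Schemes

The first two schemes adapt the partitioning and direct-download ideas of weakly-private PIR [9], [12], [15]. When protocols are mixed, we take $\beta$ to be a common multiple of their numbers of rows.

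### A. Revealing a Subspace

Let $\lambda\in[1:r-1]$. With probability $1-2/q$, the user chooses a uniformly random subspace $\mathcal H$ of dimension $r-\lambda$ containing $v$. Otherwise, $\mathcal H=\mathbb F_q^r$. The user announces $\mathcal H$ and runs the protocol of Theorem 1 on the lines of $\mathcal H$. This gives $D/L\le\Phi(r-\lambda)+O(1/q)$.

Given $\mathcal H$, the rest of each query is independent of $v$. Counting incidences between lines and subspaces gives
$$
\sum_y\max_v\Pr[Q_j=y\mid v]
=\Bigl(1-\frac2q\Bigr)\frac{q^r-1}{q^{r-\lambda}-1}+\frac2q
\le \frac{q-2}{q-1}\,q^\lambda+\frac2q\le q^\lambda .
$$
Together with Theorem 1 for $\lambda=0$, this proves achievability in Theorem 2(a). The right inequality in Theorem 2(b) follows by using $\lfloor\lambda\rfloor$.

### B. Mixing with Direct Download

Let $\lambda\le\gamma(r-1)$ and $p=\lambda/(\gamma\log\mu)\le1$. With probability $p$, the user picks one of the $\nu$ information sets uniformly, downloads $C_j^v$ from its members, and sends an empty query to the other databases. Otherwise, the user runs the protocol of Theorem 1.

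Each database learns $v$ with probability $p\gamma$ and learns nothing otherwise, so the mutual information leakage is $\lambda$. The normalized download is $p+(1-p)\Phi(r)$. Since $\log\mu=r-1+O(\varepsilon)$, this proves achievability in Theorem 3(b).

### C. Downloading Traces

Assume the hypotheses of Theorem 2(c), with information sets $\mathcal I_0,\ldots,\mathcal I_{\nu-1}$. Then $\gamma=2/\nu$ and $\nu\ge3$. We use the trace $\operatorname{Tr}\colon\mathbb F_q\to\mathbb F_{q_0}$, as in the repair schemes of [21]. Applied coordinatewise, it maps $\mathscr C$ into itself. Let $\omega_0=0$, and let $\omega_1,\ldots,\omega_{\nu-1}$ be a basis of $\mathbb F_q$ over $\mathbb F_{q_0}$.

The user draws a uniform nonzero vector $v$ on the demanded line and a uniform vector $w$ outside it. If $j$ lies in $\mathcal I_i$ and $\mathcal I_{i'}$ with $i<i'$, its query is the set
$$
\mathcal P_j=\operatorname{span}_{\mathbb F_{q_0}}\{w+\omega_iv,\ \omega_{i'}v\}.
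$$
The database returns the $\mathbb F_{q_0}$-linear map $u\mapsto\operatorname{Tr}(C_j^u)$ on $\mathcal P_j$. This takes two subfield symbols per row, and we take $\beta=\nu-1$.

*Recovery:* The answers from $\mathcal I_0$ determine $\operatorname{Tr}(C_j^w)$ for all $j$. After subtracting these, the user knows $\operatorname{Tr}(\omega_iC_j^v)$ for every $i\ge1$ and $j\in\mathcal I_i$, and hence for all $j$. These traces determine $W^v$. The rate is $k(\nu-1)/(2n)=1-\gamma/2$.

*Leakage:* The pair $(w+\omega_iv,\omega_{i'}v)$ is uniform among linearly independent pairs in $\mathbb F_q^r$. Given $\mathcal P_j$, it is therefore a uniform ordered basis of $\mathcal P_j$, and the demand is uniform over $q_0+1$ lines. The maximal leakage is
$$
\log\frac{\mu}{q_0+1}\le \log\frac{q^{r-1}}{q_0}=r-1-\frac1{\nu-1}.
$$

In the range of Theorem 2(c), we have $m=1$ and $\vartheta=1/2$. The left side of Theorem 2(b) is then $2/(2-\gamma)-O(\varepsilon)$, so part (c) follows from part (b).

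### D. Example

Take the $[3,2]$ single parity-check code, $r=2$, and $q=q_0^2$. With information sets $\{1,2\},\{1,3\},\{2,3\}$, the user obtains the following symbols.

| Database 1 | Database 2 | Database 3 |
|---|---|---|
| $\operatorname{Tr}(C_1^w)$ | $\operatorname{Tr}(C_2^w)$ | $\operatorname{Tr}(C_3^w+\omega_1C_3^v)$ |
| $\operatorname{Tr}(\omega_1C_1^v)$ | $\operatorname{Tr}(\omega_2C_2^v)$ | $\operatorname{Tr}(\omega_2C_3^v)$ |

As $q\to\infty$, the capacity under maximal leakage tends to $3/5$ when $\lambda=o(1)$, to $2/3$ for every fixed $\lambda\in[1/2,1)$, and to $1$ when $\lambda=1$.

## V. Converse Proof

### A. An Entropic Kakeya Inequality

For $s\in[1:q]$, define
$$
\xi(s)=\log\Bigl(1+\frac{q-1}{s}\Bigr)\le\min\Bigl\{1,\log\frac{2q}{s}\Bigr\}.
$$
The next lemma is the Kakeya bound of [17], with the same proof applied to partial lines.

**Lemma 1.** Let $\mathcal S\subseteq\mathbb F_q$ have size $s\ge1$, and let $\mathcal K\subseteq\mathbb F_q^d$. Suppose that for every $y\in\mathbb F_q^d$ there is an $x$ with $x+ay\in\mathcal K$ for all $a\in\mathcal S$. Then $|\mathcal K|\ge q^{(1-\xi(s))d}$.

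*Proof:* We use three facts from [17]. A Hasse derivative of order $w$ lowers the multiplicity of a zero by at most $w$. Substituting $x+Ty$ does not lower multiplicities. Finally, the multiplicities of a nonzero $d$-variate polynomial of degree at most $e$ sum to at most $eq^{d-1}$ over $\mathbb F_q^d$.

Let $b$ be a positive multiple of $s$, and put $e=bq-1$ and $\rho=b(q+s-1)/s$. Suppose that
$$
|\mathcal K|\binom{\rho+d-1}{d}<\binom{e+d}{d}.
$$
By counting linear conditions, some nonzero polynomial $P$ of degree $e_0\le e$ vanishes on $\mathcal K$ with multiplicity at least $\rho$. Let $P_0$ be its homogeneous part of degree $e_0$.

Fix $y$, a corresponding $x$, and a Hasse derivative $\partial$ of order $w<b$. The polynomial $(\partial P)(x+Ty)$ has degree at most $e-w$ in $T$. Counted with multiplicity, it has at least
$$
s(\rho-w)=bq-w+(s-1)(b-w)>e-w
$$
zeros, so it vanishes identically. If $w\le e_0$, its coefficient of $T^{e_0-w}$ is $(\partial P_0)(y)$. If $w>e_0$, then $\partial P_0=0$. Thus $P_0$ has multiplicity at least $b$ at every point, which gives the contradiction $bq^d\le eq^{d-1}$.

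Hence $|\mathcal K|\ge\binom{e+d}{d}/\binom{\rho+d-1}{d}$. As $b\to\infty$, this tends to $(qs/(q+s-1))^d$. ∎

**Lemma 2.** Let $X,Y\in\mathbb F_q^\beta$ and $Z$ be arbitrary finite-valued random variables, and let $\emptyset\ne\mathcal S\subseteq\mathbb F_q$. For every $\alpha\in[\xi(|\mathcal S|),1]$,
$$
\max_{a\in\mathcal S}H(X+aY\mid Z)\ge(1-\alpha)H(Y\mid Z)+\alpha H(X\mid Y,Z).\tag{1}
$$
If $|\mathcal S|\ge2$, then (1) also holds for $\alpha=1/2$.

*Proof:* The case $\alpha=1$ follows by conditioning on $Y$. The case $\alpha=1/2$ holds because two distinct combinations $X+aY$ determine $(X,Y)$. The right side is affine in $\alpha$, so it remains to treat $\alpha=\xi:=\xi(|\mathcal S|)$. We may assume $H(Y\mid Z)>H(X\mid Y,Z)$, since otherwise the case $\alpha=1$ implies the claim.

For a set $\Gamma$ of pairs $(x,y)$, let $\pi(\Gamma)$ be the set of values of $y$, and let $\pi_a(\Gamma)$ be the set of values of $x+ay$. Steps 1 and 3 below follow the covering and tensor-power arguments of [18].

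*Step 1: Covering.* Let $\Gamma'\subseteq\mathbb F_q^d\times\mathbb F_q^d$ be nonempty, and put $\eta=|\pi(\Gamma')|/q^d$. A union of $T=\lfloor d\ln q/\eta\rfloor+1$ random translates of $\pi(\Gamma')$ misses a given point with probability less than $q^{-d}$. Hence some translates $\pi(\Gamma')+y_i$, $i\in[1:T]$, cover $\mathbb F_q^d$. Lemma 1 applies to the union of the sets $\pi_a(\Gamma')+ay_i$ over $i$ and $a\in\mathcal S$. Since $T\le(1+d\ln q)/\eta$, it gives
$$
|\pi(\Gamma')|\le(1+d\ln q)\,q^{\xi d}\sum_{a\in\mathcal S}|\pi_a(\Gamma')|.\tag{2}
$$

*Step 2: Slicing.* Let $\Gamma$ be a nonempty set of pairs in any finite-dimensional space over $\mathbb F_q$, such that each $y\in\pi(\Gamma)$ occurs in exactly $b$ pairs. Put $d_1=\lceil\log(4b)\rceil$, and let $d$ be the least positive integer with $q^{d_1+d}\ge4q|\pi(\Gamma)|$.

Choose independent uniform linear maps $R$ and $R'$ into $\mathbb F_q^{d_1}$ and $\mathbb F_q^d$, and label $(x,y)$ by $(Rx,Ry,R'y)$. For a fixed $(x,y)\in\Gamma$, the other pairs $(x',y')\in\Gamma$ are of three kinds.

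- Fewer than $b$ have $y'=y$. Each shares its label with probability $q^{-d_1}$.
- At most $q|\pi(\Gamma)|$ have $y'\ne y$ with $x'-x$ a multiple of $y'-y$. Each shares its label with probability $q^{-d_1-d}$.
- The rest, at most $b|\pi(\Gamma)|$, have $x'-x$ and $y'-y$ linearly independent. Each shares its label with probability $q^{-2d_1-d}$.

Each kind contributes at most $1/4$ to the expected number of collisions. We can therefore fix $R,R'$ with at least $|\Gamma|/4$ distinct labels.

For each $(z,z')$, apply (2) to
$$
\Gamma'=\{(R'x,R'y):(x,y)\in\Gamma,\ Rx=z,\ Ry=z'\}.
$$
Here $|\pi_a(\Gamma')|\le|\pi_a(\Gamma)\cap R^{-1}(z+az')|$. For fixed $z'$, these intersections partition $\pi_a(\Gamma)$. Summing over $(z,z')$ and using $|\Gamma|=b|\pi(\Gamma)|$ and $q^{d_1}\le4qb$, we obtain
$$
|\pi(\Gamma)|\le16q(1+d\ln q)\,q^{\xi d}\sum_{a\in\mathcal S}|\pi_a(\Gamma)|.\tag{3}
$$

*Step 3: Types.* Keep $q$ fixed and let $\ell\to\infty$. Choose joint types of length $\ell$ converging to the law of $(X,Y,Z)$, and fix a sequence $z^\ell$ of the marginal type. Let $\Gamma$ consist of all $(x^\ell,y^\ell)$ that have the chosen joint type with $z^\ell$. Up to terms $o(\ell)$,
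$$
\log|\pi(\Gamma)|=\ell H(Y\mid Z),\qquad \log b=\ell H(X\mid Y,Z),\qquad \log|\pi_a(\Gamma)|\le\ell H(X+aY\mid Z).
$$
Thus $d=\ell\bigl(H(Y\mid Z)-H(X\mid Y,Z)\bigr)+o(\ell)$. Taking logarithms in (3) and dividing by $\ell$ proves (1). ∎

### B. A Recursion for Each Realization of the Queries

We may assume $f=r$. Indeed, complete the candidate space to a basis of message combinations. The remaining $f-r$ combinations are independent of the candidates, and fixing them to a suitable value preserves recovery and leakage without increasing $D$.

For a subspace $\mathcal U\subseteq\mathbb F_q^r$, define
$$
g_j(\mathcal U)=\frac1\beta H(A_j\mid C_j^{\mathcal U}),
$$
where the entropy is over the messages, with $Q_j$ held at its realized value. Thus $g_j$ is a nonincreasing set function determined by $Q_j$, and $g_j(\mathbb F_q^r)=0$. We write $\mathcal U+v$ for the span of $\mathcal U$ and $v$. The next lemma is the part of the converses in [3], [6] that does not use privacy.

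**Lemma 3.** Fix a realization of $(v,Q_1,\ldots,Q_n)$ and a subspace $\mathcal U$ not containing $v$. For every information set $\mathcal I$,
$$
\sum_{j=1}^n g_j(\mathcal U)\ge k+\sum_{j\in\mathcal I}g_j(\mathcal U+v).\tag{4}
$$

*Proof:* For any subspace $\mathcal T$ with complement $\mathcal T'$, the variables $C_j^{\mathcal T'}$, $j\in\mathcal I$, are mutually independent and independent of $W^{\mathcal T}$. Every coordinate lies in some information set. Hence $H(A_j\mid W^{\mathcal T})=\beta g_j(\mathcal T)$ for all $j$, and the answers indexed by $\mathcal I$ are independent given $W^{\mathcal T}$. By recovery,
$$
\beta\sum_jg_j(\mathcal U)\ge H(A_{[1:n]}\mid W^{\mathcal U})
=k\beta+H(A_{[1:n]}\mid W^{\mathcal U+v})
\ge k\beta+\beta\sum_{j\in\mathcal I}g_j(\mathcal U+v).
$$
∎

For the analysis only, draw a uniform ordered basis $u_1,\ldots,u_r$ of $\mathbb F_q^r$, independently of everything else. Let $\mathcal U_t$ be the span of its first $t$ vectors. The event $\mathcal E=\{v\notin\mathcal U_{r-1}\}$ fails with probability less than $1/q$. Put $G_t=\frac1k\sum_jg_j(\mathcal U_t)$, so that
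$$
D/L=\mathbb E[G_0].
$$

On $\mathcal E$, define for $t\in[1:r]$
$$
\sigma_{j,t}=g_j(\mathcal U_{t-1})-g_j(\mathcal U_t),\qquad
\Delta_{j,t}=g_j(\mathcal U_{t-1})-g_j(\mathcal U_{t-1}+v),\qquad
\delta_{j,t}=\Delta_{j,t}-\sigma_{j,t}.
$$
The quantities $\sigma_{j,t}$ and $\Delta_{j,t}$ are the normalized information in $A_j$ about $C_j^{u_t}$ and $C_j^v$, respectively, given $C_j^{\mathcal U_{t-1}}$. Both lie in $[0,1]$, and $\delta_{j,r}=0$.

Averaging (4) over the information sets in Definition 2 gives
$$
G_{t-1}\ge1+\gamma\Bigl(G_{t-1}-\frac1k\sum_j\Delta_{j,t}\Bigr)
=1+\gamma\Bigl(G_t-\frac1k\sum_j\delta_{j,t}\Bigr).\tag{5}
$$
If all $\delta_{j,t}$ vanished, this would give $G_0\ge\Phi(r)$. We next bound them in terms of the leakage.

### C. Few Demands Are Exceptional

Let $p_j(\cdot)$ be the posterior distribution of the demand given $Q_j$. At the realized demand, define
$$
h_j=-\log p_j(v),\qquad c_j=(r-1-h_j)^+,\qquad
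\alpha_{j,t}=\min\{1,(c_j-t+1)^+\}.
$$
Thus $c_j$ measures how many symbols database $j$ has learned, and $\sum_{t=1}^{r-1}\alpha_{j,t}=c_j$.

On $\mathcal E$, scale $v$ so that $v=u_r+\sum_{s<r}a_su_s$. For $t\in[1:r-1]$, let
$$
\mathcal S_{j,t}=\bigl\{a\in\mathbb F_q:\ g_j\bigl(\mathcal U_{t-1}+(v+au_t)\bigr)\le g_j(\mathcal U_{t-1}+v)\bigr\}.
$$
This set contains $0$. Call an outcome *good* if $\mathcal E$ holds and $|\mathcal S_{j,t}|\ge q^{1-\alpha_{j,t}-\varepsilon}$ for all $j$ and $t$.

**Lemma 4.** The outcome is good with probability $1-O(\varepsilon)$.

*Proof:* Fix $j$ and $t$, and put $N=|\mathcal S_{j,t}|$. Group the lines outside $\mathcal U_{r-1}$ into classes according to $(a_t,\ldots,a_{r-1})$. Let $P$ be the $p_j$-probability of the class of $v$.

Given $Q_j$ and the basis, $N$ depends only on this class. Fix $(a_{t+1},\ldots,a_{r-1})$ and order the $q$ choices of $a_t$ by increasing $g_j(\mathcal U_{t-1}+v)$. The $i$-th choice has $N\ge i$. Since the demand has conditional law $p_j$,
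$$
\mathbb E\Bigl[\frac{\mathbf 1_{\mathcal E}}{NP}\Bigr]
\le q^{r-1-t}\sum_{i=1}^q\frac1i\le q^{r-1-t}(1+\ln q).\tag{6}
$$

Next, condition on $v$, $Q_j$, and $\mathcal E$. By symmetry, $\mathcal U_{t-1}+v$ is uniform among the $t$-dimensional subspaces containing $v$. It contains any other given line with probability $(q^{t-1}-1)/(q^{r-1}-1)\le q^{t-r}$. The conditional mean of $P$ is therefore at most $q^{-h_j}+q^{t-r}$. With $\bar h=\min\{h_j,r-t\}$, this gives
$$
\mathbb E[\mathbf 1_{\mathcal E}\,Pq^{\bar h}]\le2.\tag{7}
$$

By (6), (7), and the Cauchy–Schwarz inequality,
$$
\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sqrt{q^{\bar h-(r-1-t)}/N}\Bigr]\le\sqrt{2(1+\ln q)}.
$$
Since $q^\varepsilon=(\ln q)^3$, Markov's inequality shows that $N\ge q^{\bar h-(r-1-t)-\varepsilon}$ on $\mathcal E$, except with probability $O(1/\ln q)$. If $\bar h-(r-1-t)\ge0$, it equals $1-\alpha_{j,t}$. Otherwise $\alpha_{j,t}=1$, and the required bound follows from $N\ge1$. A union bound completes the proof. ∎

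**Lemma 5.** On a good outcome, the following hold for all $j$ and $t\in[1:r-1]$. We omit the index $j$.

(a) $\Delta_t\le\Delta_{t+1}$.

(b) For every $\alpha\in[0,1]$,
$$
\Delta_t\le(1-\alpha)\sigma_t+\alpha\Delta_{t+1}+(\alpha_t-\alpha)^++2\varepsilon.
$$

(c) If $\alpha_t<1-\varepsilon$, then $\Delta_t\le(\sigma_t+\Delta_{t+1})/2$.

*Proof:* Hold the outcome fixed, so that only the messages are random. For $w\notin\mathcal U$,
$$
\frac1\beta H(C_j^w\mid A_j,C_j^{\mathcal U})=1-g_j(\mathcal U)+g_j(\mathcal U+w).
$$
Apply Lemma 2 with $X=C_j^v$, $Y=C_j^{u_t}$, $Z=(A_j,C_j^{\mathcal U_{t-1}})$, and $\mathcal S=\mathcal S_{j,t}$. The maximum in (1) is attained at $a=0$. After division by $\beta$, (1) reads
$$
1-\Delta_t\ge(1-\alpha)(1-\sigma_t)+\alpha(1-\Delta_{t+1}).
$$
Taking $\alpha=1$ gives (a). Goodness gives $\xi(|\mathcal S|)\le\alpha_t+2\varepsilon$. Using the weight $\max\{\alpha,\xi(|\mathcal S|)\}$ and $\Delta_{t+1}-\sigma_t\le1$ then gives (b). In (c), goodness gives $|\mathcal S|>1$, so the weight $1/2$ is allowed. ∎

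Since $G_0\ge0$ and all the lower bounds below are at most $r$, discarding outcomes of total probability $O(\varepsilon)$ costs only $O(\varepsilon)$ in expectation.

### D. Maximal Leakage

**Lemma 6.** Let $m\in[1:r-1]$ and $\theta\in(0,1]$. On a good outcome with $c_j\le r-m-\theta+\varepsilon$ for all $j$,
$$
G_0\ge\Phi(m+\theta)-O(\varepsilon).\tag{8}
$$
If also $\theta>2\varepsilon$, then with $\vartheta=\max\{\theta,1/2\}$,
$$
G_0\ge\Phi(m)+\frac{\vartheta\gamma^m}{1-\gamma+\gamma\vartheta}-O(\varepsilon).\tag{9}
$$

*Proof:* Put $t=r-m$. For $t<s<r$, we have $\alpha_{j,s}\le\varepsilon$, so Lemma 5(b) with $\alpha=0$ gives $\Delta_{j,s}\le\sigma_{j,s}+3\varepsilon$. This also holds for $s=r$. Applying (5) repeatedly, starting from $G_r=0$, yields
$$
G_{t+1}\ge\Phi(m-1)-O(\varepsilon),\qquad G_t\ge\Phi(m)-O(\varepsilon).\tag{10}
$$

At step $t$, we have $\alpha_{j,t}\le1-\theta+\varepsilon$. Use Lemma 5(b) with $\alpha=1-\theta$, together with $\Delta_{j,t+1}\le\sigma_{j,t+1}+3\varepsilon$. Substitution in (5) gives
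$$
G_{t-1}\ge1+\gamma\bigl[\theta G_t+(1-\theta)(G_{t-1}-G_t+G_{t+1})\bigr]-O(\varepsilon).\tag{11}
$$
Since $G_0\ge G_{t-1}\ge G_t$, (8) follows from (10) and (11).

If $\theta>2\varepsilon$, Lemma 5(c) shows that (11) also holds with $1/2$ in place of $\theta$. It therefore holds with $\vartheta$, and
$$
(1-\gamma+\gamma\vartheta)G_{t-1}\ge1+\gamma(2\vartheta-1)G_t+\gamma(1-\vartheta)G_{t+1}-O(\varepsilon).
$$
The coefficients on the right are nonnegative. By (10), the right side is at least $(1-\gamma+\gamma\vartheta)\Phi(m)+\vartheta\gamma^m-O(\varepsilon)$. This proves (9). ∎

*Proof of the converse in Theorem 2:* For $\lambda=r-1$, (4) gives $G_0\ge1$. Let $\lambda<r-1$. If the maximal leakage is at most $\lambda$, then
$$
\mathbb E[q^{-h_j}]\le\sum_y\max_v\Pr[v,\ Q_j=y]\le\frac{q^\lambda}{\mu}\le q^{\lambda-(r-1)}.
$$
Markov's inequality gives $\Pr[c_j>\lambda+\varepsilon]\le q^{-\varepsilon}$.

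Write $r-\lambda=m+\theta$ with $m$ an integer and $\theta\in(0,1]$. By Lemmas 4 and 6, (9) holds with probability $1-O(\varepsilon)$. Taking expectations proves (b). For integer $\lambda$, we have $\theta=1$, and (9) becomes $G_0\ge\Phi(r-\lambda)-O(\varepsilon)$, which proves (a). ∎

### E. Mutual Information Leakage

Let $\iota_j=\log\mu-h_j$. Then $\mathbb E[\iota_j]=I(v;Q_j)$ and $c_j\le\iota_j^+$. Also $\mathbb E[q^{-\iota_j}]\le1$, so $\Pr[\iota_j<-z]\le q^{-z}$ for $z\ge0$. Integrating this tail shows that a protocol with mutual information leakage at most $\lambda$ satisfies
$$
\frac1n\sum_j\mathbb E[c_j]\le\lambda+\frac1{\ln q}.\tag{12}
$$

From now on, the outcome is good. Put
$$
M=\Phi(r)-1,\qquad E_j=g_j(\mathcal U_0+v),\qquad S_j=\sum_{t=1}^{r-1}\gamma^t\delta_{j,t}.
$$
Unrolling (5) gives
$$
kG_0\ge k+\gamma\sum_jE_j\ge k\Phi(r)-\sum_jS_j.\tag{13}
$$
Lemma 5(b) with $\alpha=\alpha_{j,t}$ gives
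$$
\delta_{j,t}\le\alpha_{j,t}\Delta_{j,t+1}+2\varepsilon.\tag{14}
$$

*Proof of Theorem 3(a):* By (14), $S_j\le\gamma c_j+O(\varepsilon)$. Thus (13) gives
$$
G_0\ge\Phi(r)-\frac1n\sum_jc_j-O(\varepsilon).
$$
Take expectations and use Lemma 4 and (12). ∎

*Proof of the converse in Theorem 3(b):* By Lemma 4 and (12), it suffices to prove
$$
G_0\ge\Phi(r)-\frac{M}{k(r-1)}\sum_jc_j-O(\varepsilon).\tag{15}
$$
For $r=2$, we have $M=\gamma$, and this was just shown.

For $k=1$, put $c=\max_jc_j$. Then $G_0\ge\Phi(r-c)-O(\varepsilon)$ by (8), or by (4) if $c=r-1$. Concavity gives $\Phi(r-c)\ge\Phi(r)-Mc/(r-1)$, which implies (15).

Finally, let $\mathscr C$ be MDS with $\gamma\le1/3$ and $r\ge3$, so that $M<1/2$. Let $\tau$ be the $k$-th largest of the $E_j$. Any $k$ coordinates form an information set, so (4) gives
$$
kG_0-k\ge k\tau+\sum_j(E_j-\tau)^+
\ge\gamma\sum_jE_j+(1-\gamma)\sum_j(E_j-\tau)^+.
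$$
If $\tau\ge M$, then $G_0\ge\Phi(r)$ and we are done. Otherwise, the second inequality in (13) yields
$$
k(\Phi(r)-G_0)\le\sum_j\bigl[S_j-(1-\gamma)(E_j-M)^+\bigr].
$$

We show that each bracket is at most $Mc_j/(r-1)+O(\varepsilon)$, omitting the index $j$. If $c\ge r-1-\varepsilon$, this follows from $S\le M$. In the other cases, it suffices to find a number $\kappa$ with
$$
S\le\kappa E+O(\varepsilon),\qquad 0\le\kappa\le\min\Bigl\{\frac12,\frac c{r-1}\Bigr\},\tag{16}
$$
because the bracket is then at most $\kappa M+O(\varepsilon)$.

*Case $r-2<c<r-1-\varepsilon$.* Lemma 5(c) gives $2\Delta_{r-1}\le\sigma_{r-1}+\Delta_r=g(\mathcal U_{r-2})$. Hence
$$
\Delta_{r-1}\le g(\mathcal U_{r-2}+v)\le E.
$$
By Lemma 5(a), $\delta_t\le\Delta_t\le E$ for all $t\le r-1$. Thus (16) holds with $\kappa=M$, since $M<1/2\le c/(r-1)$.

*Case $c\le r-2$.* Put
$$
h=r-1-c\ge1,\qquad t_0=\lceil c\rceil,\qquad B=\sum_{t=1}^{r-1}\gamma^t\alpha_t\le\min\{c/3,\,1/2\}.
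$$
We have $\alpha_t=1$ for $t<t_0$ and $\alpha_t=0$ for $t>t_0$. By (14) and Lemma 5(a), $S\le B\Delta_{t_0+1}+O(\varepsilon)$.

Moreover, $\Delta_{t+1}-\delta_t=g(\mathcal U_{t-1}+v)-g(\mathcal U_t+v)$. Telescoping and using (14) again gives
$$
E=\sum_{t=1}^{r-1}(\Delta_{t+1}-\delta_t)
\ge\sum_{t=1}^{r-1}(1-\alpha_t)\Delta_{t+1}-O(\varepsilon)
\ge h\Delta_{t_0+1}-O(\varepsilon).
$$
Take $\kappa=B/h\le1/2$. Then $\kappa(r-1)=Bc/h+B\le c/2+c/3\le c$, so (16) holds. This proves (15). ∎

## VI. Conclusion

For MDS-PIR capacity-achieving codes over large fields, with all combinations in a space of rank $r$ equally likely, the PLC capacity of [6] is unaffected by $o(\log q)$ bits of leakage. Each full symbol of maximal leakage lowers the rank in the formula by one, and no protocol does asymptotically better.

Two questions remain open. For noninteger maximal leakage, we have matching bounds only in the cases of Theorem 2(c). For mutual information leakage with $r\ge3$, we do not know whether the formula in Theorem 3(b) extends beyond replication and MDS codes of rate at most $1/3$.
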